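# Loss of cointegration or an unstable slope? Sharp limits to diagnosis after a break

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monitoring scheme for a cointegrating regression raises the same alarm whether the slope has changed or the error has acquired a unit root. We determine how many observations are needed to tell the two apart when the slope may change at every date, by any amount. The model has $p$ random walk regressors, no intercept, and mutually independent i.i.d. Gaussian innovations. After date $k$, the error may contain a random walk whose steps have standard deviation at least $\sigma\le 1$ times that of the noise. For non-random slope paths, order $\sigma^{-1}+(k/\sigma)^{1/2}$ observations are necessary and sufficient. If the slope may react to the previous period's data, the order is $\sigma^{-2}+k^{1/2}/\sigma$ for $p\ge2$, and the smaller of this and $k+\sigma^{-4/3}$ for $p=1$. We find the order for every reaction lag in between. For a one-period lag and fixed, known parameters, we also find the limiting law of the optimal delay as $k\to\infty$ and the level $\alpha\to0$, with $\ln(1/\alpha)=o(k)$.

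**Keywords:** cointegration, structural change, sequential monitoring, time-varying coefficients, minimax lower bounds.

## 1. Introduction

This paper concerns the regression

$$y_i=\beta_i'x_i+\epsilon_i, \tag{1.1}$$

where $x_i$ is a $p$-dimensional random walk. Up to date $k$, the slope is constant and the error is stationary. Then the relationship breaks down, and we wish to know why: has the slope become unstable, or has cointegration been lost?

Following Chu, Stinchcombe and White (1996), Wagner and Wied (2017) and Trapani and Whitehouse (2020) monitor (1.1) against both kinds of change. Trapani and Whitehouse call their procedure "non-constructive", because an alarm does not identify its cause. They suggest following it with more specialised procedures, each of which maintains that one of the two changes has not occurred. We ask how far an alarm can be improved into a diagnosis when nothing is assumed about the number, size or smoothness of the slope changes.

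The confusion between the two causes is well documented (Hansen, 1992; Kejriwal and Perron, 2010), and a related ambiguity is noted by Kvist and Vera-Valdés (2026). The usual response is to restrict the slope. It may have a few breaks (Gregory and Hansen, 1996), vary smoothly (Park and Hahn, 1999; Bierens and Martins, 2010; Liao and Wang, 2026), or have a stationary random component (McCabe, Leybourne and Harris, 2006). The closest work is by Eroğlu, Miller and Yiğit (2022). They show that a Kalman filter transfers an integrated error to the estimated slope, and they propose a way to separate the two within a state space model. To our knowledge, neither a lower bound on the time needed for diagnosis nor a test valid for all slope paths has been published.

An unrestricted slope can fit any data exactly (compare Granger, 2008), so diagnosis may appear hopeless. In the Gaussian model of Section 2, however, it is possible whenever the slope is determined at least one period in advance. Theorem 1 gives the required number of observations, up to constants, for every break date, every reaction lag and every $\sigma\le1$. It has three main consequences.

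- For fixed $\sigma$, diagnosis takes order $k^{1/2}$ observations.
- Over a horizon $n$ much longer than $k$, the smallest diagnosable $\sigma$ is of order $n^{-1}$ for non-random slope paths. This is the rate familiar from tests with constant coefficients (Nyblom and Mäkeläinen, 1983; Shin, 1994).
- If the slope reacts with a one-period lag, this boundary becomes $n^{-3/4}$ with one regressor and $n^{-1/2}$ with two or more.

On the technical side, the lower bounds come from explicit slope processes that imitate an integrated error. The matching test uses a moment condition that eliminates the incidental parameters $\beta_i$, and a self-normalised supermartingale in the tradition of de la Peña, Klass and Lai (2004). The sequential lower bound uses a change of measure as in Lai (1998). The general problem of identifying the type of a change on-line goes back to Nikiforov (1995).

Section 2 contains the model, the test and the main theorem. Section 3 treats shrinking alternatives, the exact optimal delay, and cases in which diagnosis is impossible. Section 4 concludes. Lemmas and proofs are in Appendices A and B.

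We write $c_0,c_1,\dots$ for positive constants whose values may change, and $a\asymp b$ when $a/b$ lies between two such constants. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\mathrm{TV}$ the total variation distance.

## 2. Theory

We first state the model, then construct the test, and finally show that no procedure is faster by more than a constant factor.

### 2.1. Main assumptions

**Assumption 1.** (i) $x_i=x_{i-1}+u_i$ and $x_0=0$, where the $u_i$ are i.i.d. $N(0,\Sigma)$ and $\Sigma$ is positive definite. (ii) The $\epsilon_i$ and $u_i^\upsilon$ are i.i.d. $N(0,1)$. (iii) The three sequences are independent. (iv) $y_i=\beta'x_i+\epsilon_i$ for $i\le k$.

The unit error variance fixes the scale of $y_i$. Let $\mathcal F_0$ be any $\sigma$-field independent of the innovations. Let $\mathcal F_i$ be generated by $\mathcal F_0$ and the innovations up to date $i$, and put $\mathcal F_i=\mathcal F_0$ for $i<0$. We observe $(x_i,y_i)$ for $i\le k+n$.

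### 2.2. Hypotheses of interest and the construction of the test

#### 2.2.1. The two explanations

For $d\in\{1,2,\dots,\infty\}$, the null hypothesis is that only the slope is unstable:

$$H_S(d):\quad y_i=\beta_i'x_i+\epsilon_i,\qquad \beta_i\text{ is }\mathcal F_{i-d}\text{-measurable},\qquad i>k.$$

Thus $d$ is the time the slope needs to react to the data. For $d=\infty$, the path is independent of the innovations. Every $H_S(d)$ contains all non-random paths, including the single break considered by Trapani and Whitehouse.

For $0<\sigma\le1$, the alternative is that cointegration has been lost:

$$H_N(\sigma):\quad y_i=b'x_i+\sigma_\upsilon\upsilon_i+\epsilon_i,\qquad \upsilon_i=\sum_{j=k+1}^iu_j^\upsilon,\qquad i>k,$$

for some $b\in\mathbb R^p$ and $\sigma_\upsilon\ge\sigma$. With $b=\beta$, this is their local alternative $H^*_{A,2}$. Other values of $b$ add a simultaneous slope break. We set

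$$\ell=\min\{d,\lfloor1/\sigma\rfloor\},\qquad s=\frac1{\sigma^2\ell}, \tag{2.1}$$

and note that $s\ge\ell$.

#### 2.2.2. The moment condition

Under $H_S(1)$, the conditional mean of $y_i$ given the past is $\beta_i'x_{i-1}$, and its conditional covariance with $u_i$ is $\Sigma\beta_i$. The same vector governs both. Hence

$$E\left[y_i-(y_i-y_{i-1})\,x_{i-1}'\Sigma^{-1}u_i\mid\mathcal F_{i-1}\right]=0, \tag{2.2}$$

whatever the slope. Under $H_N(\sigma)$, the left side equals $\sigma_\upsilon\upsilon_{i-1}$.

The test uses a version of (2.2) on blocks. Fix a level $\alpha$ and put $\eta=\alpha^2/12$. For any sequence $z_i$, write $\nabla_az=\ell^{-1}\sum_{i=1}^\ell(z_{a+\ell+i}-z_{a+i})$.

**Step 1.** Let $\widehat\Sigma$ be the average of $u_iu_i'$ over $k<i\le k+\eta n$. Let $\widehat b$ solve the $p$ equations $\nabla_ay=\widehat b'\nabla_ax$, for $a=k,k+2\ell,\dots,k+2(p-1)\ell$. Put $r_i=y_i-\widehat b'x_i$ and $\widehat\omega=\ell^{-1/2}|\nabla_{k+2p\ell}\,r|$.

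**Step 2.** Put $a_j=2j\ell$ and $t_j=a_j+\ell$. For each of the $M$ indices $j$ with $k+\eta n\le a_j\le k+n-2\ell$, compute

$$D_j=\frac1{\ell^2}\sum_{i=1}^\ell i\,r_{t_j+i}-\frac{\nabla_{a_j}r}{\ell}\;x_{t_j}'\widehat\Sigma^{-1}(x_{t_j+\ell}-x_{t_j}).$$

**Step 3.** Form two sequences of weights,

$$w_j^{(1)}=\{M(k+n)\}^{-1/2},\qquad w_j^{(2)}=\ell^{-1/2}M^{-1/4}\,I\big(x_{a_j}'\widehat\Sigma^{-1}x_{a_j}\le\ell\big).$$

**Step 4.** For each sequence, put $X_j=w_jD_j/\widehat\omega$ and

$$S(w)=\Big|\sum_jX_j\Big|-\frac32\sum_jX_j^2-\Gamma\sum_j|X_j|^3,$$

where $\Gamma$ is the absolute constant of Lemma A.1. Reject $H_S(d)$ if $\max\{S(w^{(1)}),S(w^{(2)})\}\ge h_\alpha$. The threshold $h_\alpha$, chosen in Appendix B, depends only on $\alpha$ and $p$.

The test is unchanged by rescaling $y_i$ or by a nonsingular linear transformation of $x_i$. Given $\ell$, it requires no knowledge of $\beta$, $b$, $\Sigma$, $\sigma_\upsilon$ or the error variance.

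### 2.3. The time needed for diagnosis

Define

$$n^*=\begin{cases}s+\sqrt{ks},&p\ge2,\\[2pt] \min\big\{s+\sqrt{ks},\;k+(s^2\ell)^{1/3}\big\},&p=1.\end{cases} \tag{2.3}$$

**Theorem 1.** *Suppose that Assumption 1 holds, and let $0<\alpha<1/2$. There are constants $c,C>0$, depending only on $\alpha$ and $p$, such that the following hold for all $k\ge0$, $1\le d\le\infty$ and $0<\sigma\le1$.*

*(i) If $n\le cn^*$, then every test, possibly randomised, satisfies*

$$\sup_{H_S(d)}P(\text{reject})+\sup_{H_N(\sigma)}P(\text{accept})\ge1-\alpha.$$

*This remains true when $\beta$ and $\Sigma$ are known and $b=\beta$. If $d>1/\sigma$, it also remains true when the null contains only non-random slope paths.*

*(ii) If $n\ge Cn^*$, then for the test in Steps 1–4 both suprema are at most $\alpha$.*

The extreme cases are as follows.

| Slope | Regressors | Break date | Order of $n^*$ |
|---|---|---|---|
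| non-random | any $p$ | any $k$ | $\sigma^{-1}+(k/\sigma)^{1/2}$ |
| $d=1$ | $p\ge2$ | any $k$ | $\sigma^{-2}+k^{1/2}/\sigma$ |
| $d=1$ | $p=1$ | $k\le\sigma^{-4/3}$ | $\sigma^{-4/3}$ |
| $d=1$ | $p=1$ | $\sigma^{-4/3}\le k\le\sigma^{-2}$ | $k$ |
| $d=1$ | $p=1$ | $k\ge\sigma^{-2}$ | $k^{1/2}/\sigma$ |

The intuition is as follows. A slope can reproduce an error of size $\mu$ by moving by $\mu x_{i-d}/\|x_{i-d}\|^2$. It then also multiplies the unforeseen increment $x_i-x_{i-d}$, which leaves a trace of variance about $\mu^2d/\|x_{i-d}\|^2$. With $\mu^2\approx\sigma^2n$ and $\|x_i\|^2\approx k+n$, the traces add up to $\sigma^2dn^2/(k+n)$. The gain from a longer lag stops at $d\approx1/\sigma$, because over longer spans the random walk masks the trace. Finally, a single regressor keeps returning to zero, where imitation fails. This produces the second term in the minimum in (2.3).

Part (i) also limits sequential procedures. Suppose that a stopping rule wrongly announces a loss of cointegration with probability at most $\alpha$ under $H_S(d)$. Then its worst-case probability of announcing a true loss within $cn^*$ periods is at most $2\alpha$.

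For $d>1/\sigma$, the slope used in the lower bound is just a Gaussian random walk of unknown variance. Allowing all slope paths therefore costs only a constant factor relative to this standard parametric model.

Part (ii) does not require the exact break date. Its proof also applies if $\upsilon_i$ starts at any non-random date between $0$ and $k$.

## 3. Discussion and extensions

### 3.1. Shrinking alternatives

Trapani and Whitehouse assume that the break occurs early relative to the monitoring horizon, which here means $k=o(n)$. Their Theorem 4 concerns detection when $\sigma_\upsilon$ shrinks to zero. The corresponding limits for diagnosis are as follows.

**Corollary 1.** *Suppose that Assumption 1 holds and that $n\to\infty$ with $k=o(n)$. Let*

$$\sigma^*=\begin{cases}n^{-1/2}\min(d,n)^{-1/2},&p\ge2,\\ n^{-3/4}\min(d,n)^{-1/4},&p=1.\end{cases}$$

*If $\sigma/\sigma^*\to\infty$, both worst-case error probabilities can be made to vanish. If $\sigma/\sigma^*\to0$, the smallest possible value of their sum tends to one.*

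For example, take $d=1$, $p\ge2$ and $n^{-1}\ll\sigma\ll n^{-1/2}$. The integrated error can then be distinguished consistently from every non-random slope path, and hence from a stable regression. Yet no procedure can rule out a reacting slope as its cause.

### 3.2. The exact optimal delay

We now take $d=1$ and treat $\beta$, $\Sigma$ and $\sigma$ as known. Replace $y_i$ by $y_i-\beta'x_i$ and normalise $\Sigma=I$. Let $P_1$ be the law under which $y_i=\sigma\upsilon_i+\epsilon_i$ for $i>k$.

Under $P_1$, the predictive mean $\widehat y_i$ and variance $f_i$ of $y_i$ follow the Kalman recursions

$$\widehat y_{i+1}=\widehat y_i+(1-f_i^{-1})(y_i-\widehat y_i),\qquad f_{i+1}=2+\sigma^2-f_i^{-1},$$

started from $\widehat y_{k+1}=0$ and $f_{k+1}=1+\sigma^2$. The $f_i$ increase to $f=1+\sigma^2/2+\sigma(1+\sigma^2/4)^{1/2}$. With $h=\ln(1/\alpha)$, define

$$Y_i=\frac{\widehat y_i\{y_i-(y_i-\widehat y_i)x_{i-1}'u_i\}}{f\|x_{i-1}\|^2},$$

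$$\widehat\tau=\inf\Big\{t>k:\sum_{i=k+1}^t\big(Y_i-\tfrac12Y_i^2-\Gamma|Y_i|^3\big)\ge h\Big\}.$$

Let $\mathcal T_\alpha$ be the class of stopping times of the data such that $P(\tau<\infty)\le\alpha$ for every law in $H_S(1)$.

**Theorem 2.** *Suppose that Assumption 1 holds. Then $\widehat\tau\in\mathcal T_\alpha$ for every $k\ge1$. Fix $\sigma$, and let $k\to\infty$ and $\alpha\to0$ with $h=o(k)$. Put $N=(2fhk)^{1/2}/\sigma$. Then, for every $t>0$,*

$$\lim\,\sup_{\tau\in\mathcal T_\alpha}P_1(\tau\le k+tN)=\lim P_1(\widehat\tau\le k+tN)=P\Big(\chi_p^2\le t^2\int_0^1W(r)^2dr\Big),$$

*where $W$ is a standard Brownian motion independent of the chi-square variable $\chi_p^2$.*

Thus one rule is asymptotically optimal at every quantile of the delay. The limit is random because it depends on how far the regressors are from the origin at the break, and on how far the new error wanders.

### 3.3. Deterministics and instantaneous reaction

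Neither the lag nor the restriction on the intercept can be removed.

**Proposition 1.** *Suppose that Assumption 1 holds. For every $n$, a level $\alpha$ test has power at most $\alpha$ against $H_N(\sigma)$ in each of these cases:*

*(i) the null allows $d=0$;*

*(ii) the null allows an arbitrary non-random intercept path;*

*(iii) the level must hold conditionally on the regressors, for all non-random slope paths.*

Part (iii) shows that any informative test must use the randomness of the regressors, even though they are exogenous.

## 4. Conclusions

An alarm can be turned into a diagnosis without restricting how often or how much the slope moves. In the Gaussian model, the time required is given by (2.3). It depends on the break date, on how quickly the slope can react, and on whether there is one regressor or several.

The lower bounds carry over to any larger model, including models that permit serial dependence and endogeneity. They do not apply if the slope is known to break only once. We have proved the matching upper bounds only under Assumption 1, and we have not optimised the constants in the tests. Versions for dependent or endogenous errors remain open.

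## Appendix A. Technical Lemmas

The hypotheses and the test are invariant under linear transformations of the regressors, so we take $\Sigma=I$ throughout. We use three known facts.

**(F1)** If $X$ is a polynomial of degree at most two in jointly Gaussian variables, then $EX^4\le81(EX^2)^2$ (Janson, 1997, Theorem 5.10).

**(F2)** A standard planar Brownian motion $B$ satisfies $P(\inf_{1/2\le r\le1}\|B(r)\|^2\le e^{-a})\le c_0/a$ for all $a>0$ (Spitzer, 1958).

**(F3)** Let $\xi_j$ be a random walk with $N(0,1)$ steps and $\xi_0=0$, and let $g$ be continuous with compact support. The finite-dimensional distributions of $N^{-1/2}\sum_{j\le Nt}g(\xi_j)$ converge to those of $L(t)\int g$, where $L$ is Brownian local time at zero (Borodin and Ibragimov, 1995).

For $\vartheta\in\{0,1\}$, write $\psi_\vartheta(x)=x-(\frac12+\vartheta)x^2-\Gamma|x|^3$.

**Lemma A.1.** *There are absolute constants $\Gamma$ and $c_1$ with the following property. Let $X$ be as in (F1), and put $v=EX^2$.*

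*(i) If $EX=0$, then $Ee^{\psi_0(X)}\le1$.*

*(ii) If $|EX|\le\varepsilon\sqrt v$, then $Ee^{\psi_1(X)}\le1+c_1\varepsilon^2$.*

*Proof.* By (F1) and the Paley–Zygmund inequality, $P(X^2\ge v/2)\ge1/324$. Take $\Gamma\ge2$. For $x\ge-1/2$ we have $\ln(1+x)\ge x-x^2/2-|x|^3$, and so

$$e^{\psi_\vartheta(x)}\le(1+x)e^{-\vartheta x^2-|x|^3}.$$

For $x<-1/2$ we have $e^{\psi_\vartheta(x)}\le1\le1+x+8x^4$. Hence, for all $x$,

$$e^{\psi_\vartheta(x)}\le1+x+8x^4-\tfrac1{12}(\vartheta v+v^{3/2})\,I(v/2\le x^2\le1/4).$$

At $x=X$, the indicator has expectation at least $1/324-4v$. There are therefore absolute constants $v_0,c_2>0$ such that, for $v\le v_0$,

$$Ee^{\psi_\vartheta(X)}\le1+EX+648v^2-c_2(\vartheta v+v^{3/2})\le1+EX-c_2\vartheta v.$$

This gives both claims for $v\le v_0$, with $c_1=1/(4c_2)$. For $v>v_0$,

$$Ee^{\psi_\vartheta(X)}\le\tfrac{323}{324}\sup_xe^{\psi_\vartheta(x)}+\sup_{x^2\ge v_0/2}e^{\psi_\vartheta(x)}.$$

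The right side tends to $323/324$ as $\Gamma\to\infty$, so it is below one for large $\Gamma$. ∎

**Lemma A.2.** *Let $\lambda>0$ and $a\ne0$. Put $K=\lambda^2(\min(i,j))_{i,j\le n}$ and $Z=\operatorname{diag}(\xi_1,\dots,\xi_n)/a$, with $\xi_j$ as in (F3). Then*

$$E\,\mathrm{TV}\big(N(0,I+K),\,N(0,I+(I+Z)K(I+Z))\big)\le15\,n\lambda^{1/2}/|a|.$$

*Proof.* Put $R=(I+K)^{-1/2}$, $G=RZK^{1/2}$ and $H=RK^{1/2}$, so that $\|H\|\le1$. After multiplication by $R$, the two laws become $N(0,I)$ and $N(0,I+\Delta)$, where $\Delta=GH'+HG'+GG'$. Thus $\|\Delta\|_F\le2\|G\|_F+\|G\|_F^2$.

If $\|\Delta\|_F\le1/2$, the Kullback–Leibler divergence is at most $\|\Delta\|_F^2/2$. Pinsker's inequality therefore gives $\mathrm{TV}\le2\|\Delta\|_F$ in all cases. Since $\mathrm{TV}\le1$, it follows that $\mathrm{TV}\le6\|G\|_F$.

The matrix $E(ZKZ)$ has entries $\lambda^2\min(i,j)^2/a^2$, and

$$\min(i,j)^2=\sum_{t\le n}(2t-1)I(t\le i)I(t\le j).$$

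Hence $E(ZKZ)\le2nK/a^2$ in the positive semidefinite order, and

$$E\|G\|_F^2\le(2n/a^2)\operatorname{tr}\{K(I+K)^{-1}\}.$$

The $j$-th eigenvalue of $K$ is $\lambda^2/\{4\sin^2((2j-1)\pi/(4n+2))\}$. This is at most $q^2/j^2$, where $q=3\lambda n/2$. The trace is therefore at most $\int_0^\infty q^2/(q^2+t^2)\,dt\le3\lambda n$. Jensen's inequality completes the proof. ∎

**Lemma A.3.** *Let $d<\infty$. Let $z_t$ consist of the first $\min(p,2)$ coordinates of $x_t$, with $z_t=0$ for $t\le0$. Put*

$$\zeta_i=\frac{z_{k+i-d}'z_{k+i}}{d+\|z_{k+i-d}\|^2}-1,\qquad \mathcal W=\sum_{i=1}^ni\zeta_i^2.$$

*(i) If $p=1$, then $E\mathcal W\le c_0n^{3/2}d^{1/2}$.*

*(ii) For each $\gamma>0$ there are $\eta_0,C_0>0$, depending only on $\gamma$, such that*

$$P\{\mathcal W>C_0dn^2/(k+n)\}\le\gamma$$

*whenever $p\ge2$ or $n\le\eta_0k$.*

*Proof.* Write $t=k+i-d$. Then $\zeta_i=\{z_t'(z_{t+d}-z_t)-d\}/(d+\|z_t\|^2)$, and so

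$$E(\zeta_i^2\mid z_t)\le\frac d{d+\|z_t\|^2}\le1. \tag{A.1}$$

(i) For $t\ge1$, the density of $z_t$ is at most $(2\pi t)^{-1/2}$, so $E\zeta_i^2\le c_0(d/t)^{1/2}$. At most $\min(n,d)\le(nd)^{1/2}$ indices have $t\le0$. Summing gives the claim.

(ii) Choose $\eta_0<1$ and $c_1$ so that a standard Brownian motion has absolute value at least $c_1$ throughout $[1-\eta_0,1+\eta_0]$, with probability at least $1-\gamma/2$. There are three cases.

*Case 1: $\max(n,d)\le\eta_0k$.* With probability at least $1-\gamma/2$, all the relevant $z_t$ satisfy $\|z_t\|^2\ge c_1^2k$. By (A.1),

$$E\sum_ii\zeta_i^2I(\|z_t\|^2\ge c_1^2k)\le\frac{dn^2}{c_1^2k}.$$

Markov's inequality applies, since $k+n\le2k$.

*Case 2: $d\ge n$ and $d>\eta_0k$.* Here $k+n\le(1+\eta_0^{-1})d$. The bound $E\mathcal W\le n^2$ suffices.

*Case 3: $n>d$ and $n>\eta_0k$.* Then $p\ge2$. Put $T=k+n\le(1+\eta_0^{-1})n$. It suffices to bound $\mathcal W$ by a multiple of $dT$ with probability at least $1-\gamma$.

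Indices with $t\le d$ have $i\le2d$, so they contribute at most $4d^2\le4dT$ in expectation. The other indices have $i\le2t$. For $2^{-j-1}T<t\le2^{-j}T$, $j\ge0$, define

$$\mathcal A_t=\{\|z_t\|^2\ge t\,e^{-A(j+1)^2}\}.$$

By (F2) and scaling, all these events hold with probability at least $1-c_0\sum_j\{A(j+1)^2\}^{-1}$. This exceeds $1-\gamma/2$ for large $A$. Since $\|z_t\|^2/t$ is $\chi_2^2$,

$$E\{t\|z_t\|^{-2}I(\mathcal A_t)\}\le1+A(j+1)^2.$$

Together with (A.1), this yields

$$E\sum_{i:\,t>d}i\zeta_i^2I(\mathcal A_t)\le2dT\sum_{j\ge0}2^{-j}\{1+A(j+1)^2\}.$$

The series converges, and Markov's inequality finishes the proof. ∎

## Appendix B. Proofs

We repeatedly use Lenglart's inequality in the following form. A sum of nonnegative adapted variables is $O_P(a)$ if the sum of their conditional means is $O_P(a)$. A martingale is $O_P(a)$ if the sum of its conditional variances is $O_P(a^2)$. The same statements hold with $o_P$.

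**Proof of Theorem 1(i).** It suffices to find a mixture of null laws and a mixture of alternative laws at total variation distance at most $\alpha$. Put $\gamma=\alpha/4$, and let $\widetilde\upsilon_1,\dots,\widetilde\upsilon_n$ be an $\mathcal F_0$-measurable random walk with $N(0,1)$ steps.

If $n\le cn^*$ with $c\le1$, then $n\le2cs$ or $n\le2c\sqrt{ks}$. In either case,

$$\frac{\sigma^2\ell n^2}{k+n}\le4c. \tag{B.1}$$

*The case $d\le1/\sigma$.* Here $\ell=d$. In the notation of Lemma A.3, and padding $z_t$ with zeros, take

$$\beta_{k+i}=\beta+\frac{\sigma\widetilde\upsilon_i\,z_{k+i-d}}{d+\|z_{k+i-d}\|^2}.$$

This slope belongs to $H_S(d)$. It gives

$$y_{k+i}-\beta'x_{k+i}=\sigma\widetilde\upsilon_i(1+\zeta_i)+\epsilon_{k+i}.$$

Deleting $\zeta_i$ produces the alternative with $b=\beta$ and $\sigma_\upsilon=\sigma$.

Given $x$ and $\widetilde\upsilon$, the two laws are Gaussian with identity covariance. Their distance is at most the norm of the difference in means. Averaging, and applying Jensen's inequality to $\widetilde\upsilon$, gives

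$$\mathrm{TV}\le E\min(1,\sigma\mathcal W^{1/2}).$$

If $p\ge2$ or $n\le\eta_0k$, Lemma A.3(ii) and (B.1) bound this by $\gamma+(4C_0c)^{1/2}$.

Otherwise $p=1$ and $n>\eta_0k$. For $c\le\eta_0/2$, (2.3) then gives $n\le2c(s^2d)^{1/3}$. Lemma A.3(i) yields $\sigma^2E\mathcal W\le c_0(2c)^{3/2}$. In both situations, $\mathrm{TV}\le\alpha$ for small $c$.

*The case $d>1/\sigma$.* Now $\sigma\ell\ge1/2$, so (B.1) gives $\sigma n^2/(k+n)\le8c$.

If $\sigma n\le\gamma$, compare the constant slope $\beta$ with the alternative $b=\beta$, $\sigma_\upsilon=\sigma$. Their distance is at most $\sigma E\|\widetilde\upsilon\|\le\sigma n\le\gamma$.

We may therefore assume $\sigma n>\gamma$. For $c\le\gamma/16$, this implies $n\le k$ and $\sigma n^2/k\le16c$. Let $z_i$ now denote the first coordinate of $x_i$. Let $V$ be uniform on $[0,L_0]$, where $L_0=\gamma^{-1}\ln(1/\gamma)$, and independent of everything else. Define three laws by setting $y_{k+i}-\beta'x_{k+i}-\epsilon_{k+i}$ equal to

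$$Q_0:\ \sigma e^V\widetilde\upsilon_i\,\frac{z_{k+i}}{\sqrt k},\qquad Q_1:\ \sigma e^V\widetilde\upsilon_i,\qquad Q_2:\ \sigma e^V\widetilde\upsilon_i\,\frac{|z_k|}{\sqrt k}.$$

The law $Q_0$ is a mixture over non-random slope paths, and $Q_1$ is a mixture over $H_N(\sigma)$. The event $\gamma\le|z_k|/\sqrt k\le1/\gamma$ fails with probability at most $2\gamma$. We compare the laws on this event.

Given $x$, the laws $Q_1$ and $Q_2$ differ by a translation of $V$ of size at most $\ln(1/\gamma)$. Their distance is thus at most $\gamma$.

Given $x$ and $V$, the laws $Q_2$ and $Q_0$ are the Gaussian laws of Lemma A.2, with

$$a=z_k,\qquad \xi_i=z_{k+i}-z_k,\qquad \lambda=\sigma e^V|z_k|/\sqrt k.$$

Moreover, $\lambda n^2/a^2\le e^{L_0}\sigma n^2/(\gamma k)\le16ce^{L_0}/\gamma$. Consequently,

$$\mathrm{TV}(Q_0,Q_1)\le3\gamma+15(16ce^{L_0}/\gamma)^{1/2},$$

which is at most $\alpha$ for small $c$. ∎

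**Proof of Theorem 1(ii).** Fix $\alpha$ and $p$. It suffices to consider an arbitrary sequence of parameters and laws with $n/n^*\to\infty$, and to show that each error probability has upper limit at most $\alpha/2$.

Since $n^*\ge\ell$, we have $n/\ell\to\infty$ and $M\asymp n/\ell$. Eventually, all quantities in Step 1 are determined by date $k+\eta n$. Put $\Xi=\widehat\Sigma^{-1}-I$. Then $n\|\Xi\|^2=O_P(1)$, with a law that depends only on $n$, $\eta$ and $p$. We work on the event $\|\Xi\|\le1/2$, whose probability tends to one.

*Level.* Fix $j$, write $t=t_j$, and condition on $\mathcal F_t$. For $1\le i\le\ell\le d$, the vector $\beta_{t+i}-\widehat b$ is $\mathcal F_t$-measurable. Thus $D_j$ is a polynomial of degree at most two in Gaussian variables. Put

$$g=\ell^{-2}\sum_{i=1}^\ell i(\beta_{t+i}-\widehat b),\qquad U=x_{t+\ell}-x_t,$$

and let $F$ be $\ell^{-1}\nabla_{a_j}r$ minus its conditional mean. Since $\operatorname{Cov}(x_{t+i},U\mid\mathcal F_t)=iI$, we have $E(FU\mid\mathcal F_t)=g$. The first term of $D_j$ has conditional mean $g'x_t$. Hence

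$$E(D_j\mid\mathcal F_t)=-g'\Xi x_t=-\operatorname{Cov}(F,\,x_t'\Xi U\mid\mathcal F_t). \tag{B.2}$$

Further, $D_j$ is an affine function of the Gaussian variables minus $F\cdot x_t'(I+\Xi)U$. This product is uncorrelated with affine functions. Its variance is at least the product of the variances of its two factors. Since $\|\Xi x_t\|\le2\|\Xi\|\,\|(I+\Xi)x_t\|$, the Cauchy–Schwarz inequality and (B.2) give

$$|E(D_j\mid\mathcal F_t)|\le2\|\Xi\|\operatorname{Var}(D_j\mid\mathcal F_t)^{1/2}.$$

Apply Lemma A.1(ii) successively to the blocks. For either sign and either sequence of weights, conditionally on the information at date $\lfloor k+\eta n\rfloor$,

$$E\exp\Big\{\sum_j\psi_1(\pm X_j)\Big\}\le\exp(4c_1n\|\Xi\|^2).$$

Choose $C_1$ with $\limsup P(n\|\Xi\|^2>C_1)\le\alpha/4$, and set $h_\alpha=4c_1C_1+\ln(16/\alpha)$. Since $S(w)=\max_\pm\sum_j\psi_1(\pm X_j)$, Markov's inequality and a union bound show that the rejection probability has upper limit at most $\alpha/2$.

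*Power.* Put

$$\omega=\sigma_\upsilon+1/\ell,\qquad \rho=\sigma_\upsilon/\omega,\qquad \delta=b-\widehat b.$$

Then $\sigma\ell/2\le\rho\le1$.

In Step 1, the vectors $\ell^{-1/2}\nabla_ax$ are i.i.d. Gaussian, with independent coordinates of variance between $2/3$ and $1$. The variables $\ell^{-1/2}\nabla_a(\sigma_\upsilon\upsilon+\epsilon)$ are i.i.d. Gaussian, independent of these vectors, with variance of order $\omega^2$. It follows that

$$\|\delta\|/\omega,\quad \widehat\omega/\omega\quad\text{and}\quad\omega/\widehat\omega\quad\text{are all }O_P(1).$$

We have $r_i=\delta'x_i+\sigma_\upsilon\upsilon_i+\epsilon_i$. With $\kappa=(\ell+1)/(2\ell)$, write

$$D_j=\kappa\sigma_\upsilon\upsilon_{a_j}+R_j.$$

The calculation behind (B.2) gives $E(R_j\mid\mathcal F_{a_j})=-\kappa\delta'\Xi x_{a_j}$. Also,

$$E(R_j^2\mid\mathcal F_{a_j})\le c_0(\omega+\|\delta\|)^2(\ell+\|x_{a_j}\|^2).$$

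For the first term of $D_j$, after subtracting $\kappa\sigma_\upsilon\upsilon_{a_j}$, this bound is immediate. For the second term, it follows from the Cauchy–Schwarz inequality. Indeed, the conditional $L^4$ norms of $\nabla_{a_j}r$ and $x_{t_j}'\widehat\Sigma^{-1}(x_{t_j+\ell}-x_{t_j})$ are at most $c_0(\omega+\|\delta\|)\ell^{1/2}$ and $c_0\ell^{1/2}(\ell^{1/2}+\|x_{a_j}\|)$ respectively.

Suppose that the weights satisfy

$$\sum_jw_j^2(\ell+\|x_{a_j}\|^2)=O_P(1),\qquad \rho^2(k+n)\sum_jw_j^2=O_P(1). \tag{B.3}$$

Lenglart's inequality and $M\|\Xi\|^2=O_P(1)$ then show that $\sum_jw_jR_j/\widehat\omega$ and $\sum_jw_j^2R_j^2/\widehat\omega^2$ are $O_P(1)$.

The weights are functions of $x$ alone, and $\eta n\le\operatorname{Cov}(\upsilon_{a_j},\upsilon_{a_{j'}})\le k+n$. The upper bound and (B.3) give $\sum_jX_j^2=O_P(1)$, and hence $\sum_j|X_j|^3=O_P(1)$. By the lower bound, $\sum_jw_j\upsilon_{a_j}$ is centred Gaussian given $x$, with variance at least $\eta n(\sum_jw_j)^2$. Therefore

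$$S(w)\ge\frac{\omega}{2\widehat\omega}\,|Z|\,\rho\sqrt{\eta n}\sum_jw_j-O_P(1), \tag{B.4}$$

where $Z$ is standard normal. Passing to a subsequence, we may assume that $\rho^2Mn/(k+n)$ either diverges or is bounded.

If it diverges, use $w^{(1)}$. Condition (B.3) follows from $E\|x_{a_j}\|^2\le p(k+n)$ and $\rho\le1$. Also $\rho\sqrt n\sum_jw_j=\{\rho^2Mn/(k+n)\}^{1/2}$. By (B.4), the power tends to one.

If it is bounded, so is $n^2/\{s(k+n)\}$, and hence so is $n/(s+\sqrt{ks})$. By (2.3), we must then have $p=1$, $k=o(n)$ and $n^3/(s^2\ell)\to\infty$. Consequently,

$$\rho^2M=O(1),\qquad \rho^4M^3\ge c_0n^3/(s^2\ell)\to\infty.$$

Use $w^{(2)}$, and let $A$ be the number of nonzero weights. The sequence $\xi_j=x_{a_j}/\sqrt{2\ell}$ is a random walk with $N(0,1)$ steps. A nonzero weight implies $|\xi_j|\le1$, and $P(|\xi_j|\le1)\le j^{-1/2}$. Hence $A=O_P(M^{1/2})$, which gives (B.3). Moreover,

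$$\rho\sqrt n\sum_jw_j\ge c_0\,\rho M^{3/4}\cdot\frac A{M^{1/2}}.$$

It remains to bound $A$ from below. Let $N=\lfloor n/(2\ell)\rfloor-1$. Eventually, every $j$ in $[3\eta N,N]$ is used in Step 2, and its weight is nonzero if $|\xi_j|\le1/2$. Apply (F3) to a nonzero continuous function with values in $[0,1]$ and support in $[-1/2,1/2]$. This gives

$$\lim_{\varepsilon\downarrow0}\liminf P(A\ge\varepsilon M^{1/2})\ge P\{L(1)>L(3\eta)\}=1-\frac2\pi\arcsin\sqrt{3\eta}\ge1-\frac\alpha2,$$

where the equality is the arcsine law. By (B.4), the power has lower limit at least $1-\alpha/2$. ∎

**Proof of Corollary 1.** For $p\ge2$, we have $n^*\ge s$ and $n/s\asymp\min(\sigma^2dn,\sigma n)$. Since $k=o(n)$, $n/s\to\infty$ implies $n/n^*\to\infty$.

For $p=1$, we have $(s^2\ell)^{1/3}\le n^*\le k+(s^2\ell)^{1/3}$ and $n^3/(s^2\ell)\asymp\min(\sigma^4dn^3,\sigma^3n^3)$.

In both cases, $n/n^*$ tends to infinity or zero when $\sigma/\sigma^*$ does. Apply Theorem 1 with arbitrarily small $\alpha$. ∎

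**Proof of Theorem 2.** Under $H_S(1)$ and given $\mathcal F_{i-1}$, the variable $Y_i$ is a Gaussian polynomial of degree at most two. Its mean is zero, as in (2.2). By Lemma A.1(i), $\exp\sum_i\psi_0(Y_i)$ is a supermartingale. Ville's inequality gives $\widehat\tau\in\mathcal T_\alpha$.

We now work under $P_1$. Let $n=\lfloor tN\rfloor$, so that $n\to\infty$ and $n=o(k)$. Sums and maxima run over $k<i\le k+n$. Define

$$e_i=\frac{y_i-\widehat y_i}{\sqrt{f_i}},\qquad \nu_i=\frac{x_{i-1}'u_i}{\|x_{i-1}\|},\qquad q_i=\frac{\widehat y_i}{\sqrt f\,\|x_{i-1}\|},\qquad Q=\sum q_i^2.$$

Given the past data, $e_i$ and $\nu_i$ are independent standard normal variables, and $q_i$ is known. The sequence $(e_i)$ is independent of $x$.

We have $E(\widehat y_i-\sigma\upsilon_i)^2\le f$ and $\max\|x_i-x_k\|=o_P(k^{1/2})$. Hence $\max|q_i|=O_P((n/k)^{1/2})=o_P(1)$, and Donsker's theorem gives

$$\frac Q{2h}\ \Rightarrow\ J=\frac{t^2\int_0^1W(r)^2dr}{\chi_p^2}. \tag{B.5}$$

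The law of $J$ is continuous.

*Attainment.* Direct substitution gives

$$Y_i=q_i^2+q_i(f_i/f)^{1/2}e_i\big(\|x_{i-1}\|^{-1}-\nu_i\big).$$

The conditional means of $Y_i$ sum to $Q$. Since $f_i\uparrow f$ and $\max|q_i|=o_P(1)$, the conditional means of $Y_i^2$ sum to $Q+o_P(h)$. Those of $|Y_i|^3$ and $Y_i^4$ sum to $o_P(h)$. By Lenglart's inequality,

$$\sum\psi_0(Y_i)=Q/2+o_P(h).$$

Therefore $\liminf P_1(\widehat\tau\le k+n)\ge P(J\ge1)$.

*Lower bound.* Let $\xi_i$ be $\mathcal F_0$-measurable i.i.d. $N(0,1)$ variables. Let $P_0$ be the law in $H_S(1)$ with

$$\beta_i=\big(\widehat y_i+\sqrt{f_i-1}\,\xi_i\big)\frac{x_{i-1}}{\|x_{i-1}\|^2},$$

where $\widehat y_i$ is computed from the past data by the same recursion. Put $\zeta_i=\nu_i/\|x_{i-1}\|$. Under $P_0$, given the past data and $u_i$, the variable $y_i$ is normal with mean $\widehat y_i(1+\zeta_i)$ and variance

$$g_i=1+(f_i-1)(1+\zeta_i)^2.$$

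The regressors have the same law under $P_0$ and $P_1$. The log-likelihood ratio of $P_1$ to $P_0$ at date $k+n$ is thus

$$\Lambda=\sum\frac{f q_i^2\nu_i^2}{2g_i}-\sum\frac{\sqrt{ff_i}\,q_i\nu_ie_i}{g_i}+\frac12\sum\Big\{\ln\frac{g_i}{f_i}+\Big(\frac{f_i}{g_i}-1\Big)e_i^2\Big\}.$$

Under $P_1$, we have $\sum\zeta_i^2=O_P(n/k)=o_P(1)$, so $g_i/f_i\to1$ uniformly in probability. Lenglart's inequality gives $\sum q_i^2\nu_i^2=Q+o_P(h)$. The three sums in $\Lambda$ now behave as follows.

- The first is $Q/2+o_P(h)$, again because $f_i\uparrow f$ and $\max|q_i|=o_P(1)$.
- Given $x$, the second is a martingale whose conditional variances sum to $O_P(h)$. It is therefore $o_P(h)$.
- Given $x$, the terms of the third are independent, with means and variances $O(\zeta_i^2)$. It is therefore $o_P(1)$.

By (B.5), $\Lambda/h\Rightarrow J$. For any $\tau\in\mathcal T_\alpha$ and $\varepsilon>0$,

$$P_1(\tau\le k+n)\le e^{(1-\varepsilon)h}P_0(\tau\le k+n)+P_1\{\Lambda>(1-\varepsilon)h\}.$$

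The first term is at most $e^{-\varepsilon h}$, and the second does not depend on $\tau$. Take the supremum over $\tau$, pass to the limit, and let $\varepsilon\downarrow0$. The resulting upper limit is at most $P(J\ge1)$, which matches the lower limit for $\widehat\tau$. ∎

**Proof of Proposition 1.** Let $\widetilde\upsilon$ be an $\mathcal F_0$-measurable copy of $\upsilon$. The slope

$$\beta_i=b+\sigma_\upsilon\widetilde\upsilon_i\,x_i/\|x_i\|^2$$

reproduces the alternative exactly, which proves (i). Given $x$, this slope is a mixture of non-random paths, which proves (iii). For (ii), take the constant slope $b$ and mix over the intercept paths $\sigma_\upsilon\widetilde\upsilon_i$. ∎
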